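# Exact minimax rates for least squares estimation in nonparametric integer-valued GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wechsung and Neumann showed that least squares estimates a contractive INGARCH(1,1) link function with squared error $O_{\mathbb P}(n^{-2/3}\log^2 n)$. We find the minimax exponent for all positive values of the model constants and prove that their estimator attains it. The exponent has two phase transitions. Under an explicit condition, which always holds if the bound on the intensities is at least $3/2$, we determine the minimax risk up to a constant factor. There are five regimes, and in four of them the risk carries a negative power of $\log n$.

## 1. Introduction

In the INGARCH(1,1) model, a count $Y_t$ is conditionally Poisson with a hidden intensity $\lambda_t=m(\lambda_{t-1},Y_{t-1})$. The theory for linear $m$ goes back to Ferland et al. (2006) and Fokianos et al. (2009). Neumann (2011) established stationarity and mixing for general contractive $m$.

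Wechsung and Neumann (2022) estimated such a function by least squares. They obtained the rate $n^{-2/3}\log^2n$ in probability and conjectured that only the logarithm can be improved. We know of no sharper published upper bound for this model, and of no published lower bound. Minimax results exist for GARCH models with continuous innovations (Meister and Kreiß, 2016; Deng et al., 2026). For a related count model, Huang (2026) observes that the usual packing argument fails when the regressors are functions of past counts.

The difficulty is that the intensity is generated by a discrete input, so its law may be singular. Regression rates are known to depend on the dimension of the design (Kpotufe, 2011). Here the design is also hidden, and it changes with the function being estimated.

We keep the function class, the estimator and the loss of Wechsung and Neumann. Their conjecture holds exactly when the contraction constant is at or above an entropy threshold. Most of this paper concerns what happens at and below the threshold. There we identify the optimal exponent, a second transition, and the exact logarithmic factors.

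## 2. Assumptions and main result

**Definition 2.1.** Let $M,L_1,L_2>0$ with $L_1+L_2<1$, and let $\mathbb N=\{0,1,\dots\}$. The class $\mathcal G$ consists of all $g:[0,M]\times\mathbb N\to[0,M]$ with
$$|g(\lambda,y)-g(\lambda',y')|\le L_1|\lambda-\lambda'|+L_2|y-y'|.$$
Each $m\in\mathcal G$ defines a unique stationary INGARCH(1,1) process (Neumann, 2011). With $\pi_m$ the law of $(\lambda_0,Y_0)$, the loss is $\mathcal L(g,m)=\int(g-m)^2\,d\pi_m$.

**Definition 2.2.** Put $\lambda_0^g=0$, $\lambda^g_{i+1}=g(\lambda_i^g,Y_i)$ and $\Phi_n(g)=n^{-1}\sum_{i=1}^n(Y_i-\lambda_i^g)^2$. A least squares estimator is a measurable minimizer of $\Phi_n$ over those $g\in\mathcal G$ that are constant in $y\ge Y_{(n)}:=\max_{0\le i<n}Y_i$.

Let $p_\lambda$ be the Poisson($\lambda$) mass function, $p=p_M$ and $\ell=\log(1/L_1)$. For $0<b\le1$ set
$$Z_b=\sum_yp(y)^b,\qquad \nu_b=p^b/Z_b,\qquad H_b=-\sum_y\nu_b(y)\log\nu_b(y).$$
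Both $Z_b$ and $H_b$ are continuous and strictly decreasing in $b$. Let $\sigma\in(0,1)$ be the unique root of $L_1^{2\sigma}Z_\sigma=1$.

**Definition 2.3.** Define $\beta,s,\chi$ by the following table, where KL is the Kullback–Leibler divergence.

| Regime | Condition | $\beta$ | $s$ | $\chi$ |
|---|---|---|---|---|
| 1 | $\ell<H_1$ | $1$ | $1/3$ | $0$ |
| 2 | $\ell=H_1$ | $1$ | $1/3$ | $1/2$ |
| 3 | $H_1<\ell<H_\sigma$ | root of $H_\beta=\ell$ | $\ell/(3\ell+\mathrm{KL}(\nu_\beta,p))$ | $2s+3s/(2\beta)$ |
| 4 | $\ell=H_\sigma$ | $\sigma$ | $\sigma$ | $2s+1/2$ |
| 5 | $\ell>H_\sigma$ | $\sigma$ | $\sigma$ | $2s$ |

Put $\nu=\nu_\beta$ and
$$r_n=n^{-(1-s)}(\log n)^{-\chi}.$$

The identity $\log Z_b=(1-b)H_b-b\,\mathrm{KL}(\nu_b,p)$ shows that $s<1/3$ in regimes 3–5, and that in every regime
$$L_1^{2\beta+1}Z_\beta=L_1^{\beta/s}.\tag{1}$$
In regimes 2 and 3 we have $\beta>\sigma$, so (1) gives $1/3\le s/\beta<1$. Our assumptions are as follows.

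- **(A1)** $Y_0,\dots,Y_n$ come from the stationary process with link function $m\in\mathcal G$.
- **(A2)** $\hat m_n$ is a least squares estimator.
- **(A3)** If regime 2 or 3 applies, then $L_1\sum_y\nu(y)^{s/(\beta-s)}<1$.

*Condition (A3) holds whenever $M\ge3/2$ or $L_1\le1/4$.* Indeed, a log-concave mass function satisfies $(\sum_y\sqrt{\nu(y)})^2<4/\max\nu$ (Melbourne and Tkocz, 2021, Theorem 1.3). In regimes 2 and 3 we have $\max\nu\ge e^{-H_\beta}=L_1$ and $s/(\beta-s)\ge1/2$, so the expression in (A3) is below $2\sqrt{L_1}$. In these regimes also $L_1\le e^{-H_1}$. This bound decreases in $M$, and at $M=3/2$ it is at most $\sum_yp(y)^2<1/4$.

**Theorem 2.4.** *Suppose (A1) and (A2) hold. There are $c,C>0$, depending only on $M,L_1,L_2$, such that for all large $n$*
$$c\,r_n\le\inf_{\tilde m_n}\sup_{m\in\mathcal G}\mathbb E\,\mathcal L(\tilde m_n,m)\le\sup_{m\in\mathcal G}\mathbb E\,\mathcal L(\hat m_n,m)\le Cn^{-(1-s)}.$$
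*The infimum is over all estimators, including those with values outside $\mathcal G$. If (A3) also holds, then*
$$\sup_{m\in\mathcal G}\mathbb E\,\mathcal L(\hat m_n,m)\le C\,r_n.$$

Section 5 reduces the theorem to four lemmas, which are proved in Section 6.

## 3. Minimax rates

The optimal exponent is always $1-s$. It equals $2/3$ if and only if $L_1\ge e^{-H_1}$; for $M=2$ this threshold is about $0.18$. For $M\ge3/2$, the theorem gives the exact order of the risk for every admissible $L_1$ and $L_2$.

The table can be read informally as follows. The last $k$ counts fix the intensity up to $ML_1^k$, and the histories that dominate the risk have letter frequencies $\nu$. In regime 5 there is room on the line to keep these histories apart. In regime 3 room is the binding constraint, which forces $H_\beta=\ell$. In regimes 3–5 the factor $(\log n)^{-2s}$ arises because the hardest link functions keep the intensity within order $1/\log n$ of $M$.

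Several ingredients have precedents in other fields. The equation for $\sigma$ is that of the quantization dimension of a self-similar measure (Graf and Luschgy, 2000; see also Kesseböhmer et al., 2022). Barral and Feng (2021) found a corresponding transition, caused by overlaps, in the $L^q$-spectrum of such measures. The constant $3/2$ is familiar from minima of branching random walks (Addario-Berry and Reed, 2009; Hu and Shi, 2009), and we borrow the two-level barrier of Aïdékon and Shi (2010). In our problem the maps are unknown and nonlinear, and their probabilities depend on the state.

## 4. Conclusion

Least squares, with no modification or tuning, attains the minimax exponent throughout the model. Under (A3) it is minimax up to a constant. Condition (A3) can fail only in regimes 2 and 3 with $M<3/2$ and $L_1>1/4$. There our bounds differ by $(\log n)^\chi$, and we have not determined the logarithmic factor.

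## 5. Proof of the main result

Constants $c,C>0$ may change from line to line and never depend on $m,g,n$. The sample size is always large.

**Definition 5.1.**

(i) Write $L=L_1$, $q=\lceil\log^2n\rceil$ and $u=M-\lambda$.

(ii) A *past* is a sequence $\omega=(y_1,y_2,\dots)$ in $\mathbb N$, most recent letter first. The set of pasts is $\Omega$. Put $\omega^{(j)}=(y_{j+1},y_{j+2},\dots)$ and $\omega_i=(Y_i,Y_{i-1},\dots)$. Juxtaposition of words denotes concatenation. For a word $w$, the quantities $p(w)$ and $\nu(w)$ are products over its letters.

(iii) $F_g:\Omega\to[0,M]$ is the unique solution of $F_g(y\omega)=g(F_g(\omega),y)$. It varies by at most $ML^{|w|}$ on $w\Omega$, and $\lambda_{i+1}=F_m(\omega_i)$.

(iv) $P$ is the law of $\omega_0$, with expectation $E$, and $\mu_g$ is the law of $F_g$ under $P$. The number of dyadic subintervals $I$ of $[0,M]$ with $\mu_g(I)|I|^2\ge t$ is $\mathcal N_g(t)$.

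We often use
$$p_\lambda(y)/p(y)=e^u(1-u/M)^y\le e^u.\tag{2}$$
The Lipschitz property and stationarity give
$$|F_g-F_h|(\omega)\le\sum_{j\ge1}L^{j-1}|g-h|\big(F_g(\omega^{(j)}),y_j\big),\qquad \mathcal L(g,m)\le4E(F_g-F_m)^2.\tag{3}$$
For the second bound, note that $|g-m|(F_m(\omega),y)\le|F_g-F_m|(y\omega)+L|F_g-F_m|(\omega)$.

As in Neumann (2011), couple two chains through common Poisson processes. The mean distance of their intensities contracts by $L_1+L_2$ per step. Hence, for any two values of $\omega_0$,
$$\text{the laws of }(Y_i)_{i>j}\text{ differ by at most }C(L_1+L_2)^j\text{ in total variation.}\tag{4}$$
In particular the stationary process is ergodic.

The first lemma bounds the loss in terms of $\mathcal N_g$, and the second evaluates $\mathcal N_g$.

**Lemma 5.2.** *Let $n^{s/2}\le N\le n$. Let $\mathcal H\subset\mathcal G$ be a nonrandom set of functions that are constant in $y\ge q$ and satisfy*
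$$\mathcal N_g(t)\le N\max\{(nt)^{-2/5},(nt)^{-s/2}\}\qquad(t\ge n^{-7}).$$
*Outside an event of probability $1/n$, every $g\in\mathcal H$ with $\Phi_n(g)\le\Phi_n(m)$ has $\mathcal L(g,m)\le CN/n$.*

**Lemma 5.3.** *For $g,m\in\mathcal G$ and $t\le1/e$ we have $\mathcal N_g(t)\le Ct^{-s}$. If (A3) holds and $\mathcal L(g,m)^{\beta/2}\le1/\log(1/t)$, then $\mathcal N_g(t)\le Ct^{-s}(\log(1/t))^{-\chi}$.*

For the lower bound we prescribe $F_m$ and recover $m$ from it. The construction inserts a gap for each word into the lexicographically ordered set $\Omega$, in the spirit of Denjoy's insertion of intervals along an orbit.

Let $e_w(\omega)$ be the indicator that the first $|w|$ letters of $\omega$ are lexicographically at least $w$, with $e_\emptyset=1$. Call a finite set $\mathcal W$ of words *separated* if no member is a prefix or a suffix of another. Given weights $a_w\ge0$ on $\mathcal W$, define
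$$\rho_{w'}=\max\{L^{-|v|}a_{vw'}:vw'\in\mathcal W\},\qquad\mathcal K(a)=\sum_{w'}\rho_{w'},$$
$$F^a=M-\sum_{w'}\rho_{w'}e_{w'}-\sum_{w\in\mathcal W}a_w\big(Le_{1w}+\tfrac12L^2e_{01w}\big).$$
Here $w'$ runs over the distinct suffixes of members of $\mathcal W$, including the empty word and the members themselves. Put $u_0=\min\{M/2,L_2\}$.

**Lemma 5.4.** *Let $\mathcal W$ be separated and $3\mathcal K(a)\le u_0$.*

*(i) We have $F^a\ge M-3\mathcal K(a)$, and $F^a=F_m$ for some $m\in\mathcal G$. Denote the stationary law of the past by $P^a$.*

*(ii) Suppose that all words have length at most $C\log n$. Let $\mathcal W_1<\dots<\mathcal W_{3N}$ be lexicographically ordered subsets of $\mathcal W$, and let $h_j\le n^{-c}$ satisfy*
$$a(\mathcal W_{3j-2})\ge h_j,\qquad a(\mathcal W_{3j})\ge h_j,\qquad h_j^2\,P^a(01\mathcal W_{3j-1}\Omega)\ge c/n\qquad(1\le j\le N).$$
*Then the minimax risk is at least $c'N/n$.*

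**Lemma 5.5.** *In every regime the conditions of Lemma 5.4(ii) can be met with $N\ge c\,nr_n$.*

The last two lemmas give the lower bound in Theorem 2.4.

For the upper bounds, the candidate $m(\lambda,y\wedge Y_{(n)})$ has the same contrast as $m$, so $\Phi_n(\hat m_n)\le\Phi_n(m)$. Moreover $\mathbb P(Y_{(n)}>q)\le1/n$. Apply Lemma 5.2 with $N=Cn^s$ to all functions in $\mathcal G$ that are constant in $y\ge q$. This gives $\mathcal L(\hat m_n,m)\le Cn^{s-1}$ with probability at least $1-2/n$.

Under (A3), apply it again to the subset where $\mathcal L(g,m)\le Cn^{s-1}$. The second part of Lemma 5.3 now permits $N=Cnr_n$. Since $\mathcal L\le M^2$, both risk bounds follow. ∎

## 6. Proofs of auxiliary results

### Proof of Lemma 5.2

*Nets.* We use adaptive bisection (Birman and Solomjak, 1967) and tree coding (Cohen et al., 2001). Put $t_j=4^{-j}/n$, $N_j=4^{2j/5}N$ and $\bar p_y=\sum_{x\ge y}p(x)$. Let $J$ be the first index with $N_J\ge n^2$. Then $J\le C\log n$ and $t_J\ge n^{-7}$.

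Fix $g\in\mathcal H$ and $j\le J$. For each $y\le q$, start from $[0,M]$ and bisect $I$ whenever $\bar p_y\mu_g(I)|I|^2\ge t_j$ or $|I|>q/N_j$. Since $\mathcal N_g(t_j/\bar p_y)\le N_j\bar p_y^{s/2}$, the resulting trees have at most $CN_j$ nodes in total.

Label each node by $\lfloor g(\inf I,y)/|I|\rfloor$. A parent's label leaves boundedly many choices for that of a child, so at most $e^{CN_j}$ labelled forests occur. Choose a representative in $\mathcal H$ for each forest, and let $g_j$ be the representative for $g$. On a leaf $I$ we have $|g-g_j|\le3|I|$. By (3),
$$E(F_g-F_{g_j})^2\le Ct_jN_j,\qquad\|F_g-F_{g_j}\|_\infty\le Cq/N_j.$$

*Deviation bounds.* Let $0\le\phi\le b$ vary by at most $CL^{|w|}$ on each $w\Omega$. By (4), $\mathbb E[\phi(\omega_{i+2q})\mid\omega_i]$ is within $n^{-5}$ of $E\phi$. Apply the Chernoff bound with $e^{\pm\phi/b}$ along each residue class modulo $2q$. With probability at least $1-4qe^{-x}$,
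$$\tfrac12nE\phi-2qbx-n^{-3}\le\sum_{i=0}^{n-1}\phi(\omega_i)\le2nE\phi+2qbx+n^{-3}.\tag{5}$$
Write $\|f\|_n^2=\sum_{i=0}^{n-1}f(\omega_i)^2$ and $\mathcal M(f)=\sum_{i=0}^{n-1}(Y_{i+1}-\lambda_{i+1})f(\omega_i)$. For $0<\theta\le1/\|f\|_\infty$, the Poisson exponential supermartingale gives, with probability at least $1-e^{-x}$,
$$\mathcal M(f)\le M\theta\|f\|_n^2+x/\theta.\tag{6}$$
In each union bound below, $x$ is a large multiple of the stated bound on the log-cardinality. The exceptional events, together with $\{\max_{0\le i\le n}Y_i>q\}$, then have probability at most $1/n$.

*Chaining.* There are at most $e^{CN_j}$ differences $f=F_{g_{j+1}}-F_{g_j}$. For all of them, (5) and (6) with $\theta=c\min\{2^j,N_j/q^2\}$ give
$$\|f\|_n^2\le C(4^{-j}N_j+q^3/N_j),\qquad\mathcal M(f)\le C(2^{-j}N_j+q^2).$$
Sum over $j<J$ and use the uniform bound at level $J$. We obtain $\|F_g-F_{g_0}\|_n^2\le CN$ and $\mathcal M(F_g-F_{g_0})\le CN$.

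Now let $f=F_{g_0}-F_m$. By (6) with constant $\theta$, we have $\mathcal M(f)\le\|f\|_n^2/8+CN$. Since $|\lambda_{i+1}^g-F_g(\omega_i)|\le ML^{i+1}$, the inequality $\Phi_n(g)\le\Phi_n(m)$ implies
$$\|F_g-F_m\|_n^2\le2\mathcal M(F_g-F_m)+Cq.$$
Therefore $\|f\|_n^2\le CN$.

*The population norm.* Put $f_1=|f|\wedge(3/q)$. Then (5) gives $nEf_1^2\le CN$.

The differences $F_h-F_m$, $h\in\mathcal H$, have a uniform $1/q$-net of size $e^{Cq^2}$, because each $h$ consists of $q+1$ Lipschitz functions. Let $f'$ be a net point within $1/q$ of $f$, and put $f_2=(|f'|-1/q)_+\le|f|$. Then (5) gives $nEf_2^2\le CN+Cq^3\le CN$.

Since $|f|\le f_1+3f_2$, we get $Ef^2\le CN/n$. The bound on $E(F_g-F_{g_0})^2$ and (3) finish the proof. ∎

### Random walks and Poisson laws

For a word $w$ put $S(w)=\log(L^{|w|}/\nu(w))$. Let $S_j$ be the value of $S$ on the first $j$ letters, and $\underline S_j=\min_{0\le i\le j}S_i$. For independent letters with law $\nu$, whose expectation we denote by $E_\nu$, this is a random walk with drift $H_\beta-\ell$.

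Let $\mathcal U_j$ be the set of words of length $j$ with $\underline S_j=0$, and $\mathcal D_j$ the set with $\underline S_j=S_j$. Thus a word lies in $\mathcal D=\bigcup_j\mathcal D_j$ if and only if $S\le0$ on all its suffixes.

In regimes 2–4 the walk is centred with finite positive variance. For such walks we use the following bounds from Aïdékon and Shi (2010, (A.2), (A.3), Lemmas A.1 and A.3 in the arXiv version); the first two are due to Kozlov (1976). For $x,z\ge0$ and $j\ge1$,
$$\nu(\mathcal U_j)\ge cj^{-1/2},\qquad\nu(\underline S_j\ge-x)\le C(1+x)j^{-1/2},$$
$$\nu(\underline S_j\ge-x,\ S_j+x\in[z,z+1])\le C(1+x)\min\{1+z,\sqrt j\}\,j^{-3/2}.\tag{7}$$
Also, for some $C_0$ and all large even $k$,
$$\nu\Big(\underline S_{k/2}\ge0,\ \min_{k/2<i\le k}S_i\ge\tfrac32\log k,\ S_k\le\tfrac32\log k+C_0\Big)\ge ck^{-3/2}.\tag{8}$$
Summing (7) over unit intervals gives, for fixed $\eta>0$ and all real $x$,
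$$E_\nu e^{\eta\underline S_j}\le\frac C{(j+1)^{1/2}},\qquad E_\nu e^{\eta\underline S_j-\eta|S_j-x|}\le\frac C{j+1},\qquad E_\nu e^{\eta(2\underline S_j-S_j)}\le\frac C{(j+1)^{3/2}}.\tag{9}$$
Bounds (7) and (9) also apply to the reversed walk $(S_{j-i}-S_j)_{i\le j}$.

We further need, for fixed $0<b<1$,
$$\sum_yp_\lambda(y)^b\le Z_b(1-cu),\qquad H(p_\lambda)\le H_1-cu,\qquad\mathrm{KL}(p_\lambda,p_{\lambda'})\le\frac{(\lambda-\lambda')^2}{\lambda'},\tag{10}$$
where $H$ denotes entropy. To see the first two, use $\partial_\lambda p_\lambda(y)=p_\lambda(y-1)-p_\lambda(y)$. By concavity, the derivative of the first sum exceeds $\sum_y(p_\lambda(y-1)^b-p_\lambda(y)^b)=0$. The derivative of the entropy is $\sum_yp_\lambda(y)\log(p_\lambda(y)/p_\lambda(y+1))$, which is positive by Jensen's inequality. Compactness gives the linear bounds. The third bound follows from $\log x\le x-1$.

### Proof of Lemma 5.3

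The bound $\mathcal N_g(t)\le\sum_k\min\{2^k,M^24^{-k}/t\}\le Ct^{-1/3}$ settles regime 1 and the first claim in regime 2. We may assume from now on that $t$ is small.

**Step 1: the distance from $M$.** Fix $\delta\in(0,\beta/2]$, subject to a restriction in Step 7 that involves only $M$ and $L$. Put
$$d_g(y)=M-g(M,y),\qquad\epsilon_g=\sum_y\nu(y)^{1+\delta}d_g(y).$$
We claim that
$$\epsilon_g\le C\big(\epsilon_m+\mathcal L(g,m)^{\beta/2}\big).\tag{11}$$
We have $M-F_m\le\epsilon_m\sum_iL^{i-1}\nu(y_i)^{-2}$, and by (2) this series has a bounded moment of order $1/4$. Hence $P(M-F_m\le C_1\epsilon_m)\ge1/2$ for some $C_1$. If $C_1\epsilon_m>M/2$, then (11) is trivial.

Otherwise there is a $\lambda$ with $u\le C_1\epsilon_m$ and $\sum_yp_\lambda(y)(g-m)^2(\lambda,y)\le2\mathcal L(g,m)$. Since $p_\lambda(y)\ge2^{-y}p(y)$ and $|g-m|\le M$,
$$d_g(y)\le d_m(y)+2u+C\big(2^y\mathcal L(g,m)/p(y)\big)^{\beta/2}.$$
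Summation proves (11).

**Step 2: a covering cost.** Put $\epsilon=\epsilon_g+1/\log(1/t)$, $G=(M-F_g)/\epsilon$ and $\hat d=d_g/\epsilon$. Then
$$\hat d\le\min\{\nu^{-1-\delta},M/\epsilon\},\qquad G(\omega)\le G_k+L^kG(\omega^{(k)}),\qquad G_k:=\sum_{i\le k}L^{i-1}\hat d(y_i).$$
For $B\subset\Omega$ and $z\ge0$ define
$$\psi_k(B,z)=L^k\inf_{\mathcal I}\Big\{\#\mathcal I+z^{1/\beta}(LZ_\beta)^{-k/\beta}P\big(B\cap\{G\notin\textstyle\bigcup\mathcal I\}\big)\Big\},$$
where $\mathcal I$ runs over finite families of closed intervals of length $L^k$. This cost is monotone and countably subadditive in $B$, and
$$\psi_k(\{G\le D\},z)\le2D\qquad(D\ge1).\tag{12}$$
Let $\Lambda(v)$ be the supremum, over all pasts, of the conditional probability of producing the word $v$ next. Put $R(v)=(\Lambda(v)/p(v))^\beta$. Since $G(v\omega)$ is an $L^{|v|}$-Lipschitz function of $G(\omega)$, and $P(vB)\le\Lambda(v)P(B)$,
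$$\psi_k(vB,z)\le\nu(v)e^{S(v)}\,\psi_{k-|v|}\big(B,zR(v)e^{-S(v)}\big)\qquad(|v|\le k).\tag{13}$$

Set $k_1=\lceil s\log(1/t)/(2\ell)\rceil$, $\Theta=\epsilon^2/(L^2t)$ and $z_k=\Theta^\beta L^{k\beta/s}$. Then
$$\mathcal N_g(t)\le Ct^{-s/2}\log(1/t)+C\Sigma,\qquad\Sigma:=\sum_{k\ge k_1}L^{-k}\psi_k(\Omega,z_k).\tag{14}$$
Indeed, the first term counts all dyadic intervals of length at least $\epsilon L^{k_1-1}$. The lengths in $[\epsilon L^k,\epsilon L^{k-1})$ belong to boundedly many generations. A counted interval of such a length has mass at least $1/(\Theta L^{2k})$. By (1), $\Theta L^{2k}$ is the multiplier of $P$ in $\psi_k(\Omega,z_k)$. After rescaling, each member of $\mathcal I$ meets at most three intervals of one generation. This proves (14).

**Step 3: comparison with independent letters.** Let $\beta<1$. Call $\Psi:\mathbb N^k\to(0,\infty)$ *$\eta$-flat* if changing one letter from $y$ to $y'$ multiplies $\Psi$ by at most $(\nu(y)\nu(y'))^{-\eta}$. Examples are $e^{\pm\eta S_j}$, $e^{\eta\underline S_j}$ and $e^{-\eta|S_j-x|}$. Flatness parameters add under multiplication.

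We claim that there is $\eta_0>0$ such that
$$E_\nu[R^\gamma\Psi]\le Ce^{-c\epsilon_mk}E_\nu\Psi\qquad(|\gamma-1|\le\eta_0,\ \Psi\ \eta_0\text{-flat}),\tag{15}$$
$$E_\nu[R\Psi;G_k>D]\le CD^{-c}E_\nu\Psi\qquad(D\ge1,\ \Psi\ \tfrac{\eta_0}2\text{-flat}).\tag{16}$$

For a large constant $K$ put $r_\lambda(y)=\max\{(p_\lambda(y)/p(y))^\beta,e^{-Ku}\}$. Then $|\log r_\lambda|\le Cu$. For $u>0$, the first entry attains the maximum only if $y\le C$, and for $y\ge1$ only if $\lambda\ge c$. So $\log r_\lambda(y)$ is Lipschitz in $\lambda$, uniformly in $y$. With $x_k=M$ and $x_{i-1}=m(x_i,y_i)$, contraction gives
$$R(y_1\cdots y_k)\le C\prod_{i\le k}r_{x_i}(y_i).$$
The excess of $r_\lambda(y)$ over its first entry is at most $(2yu/M)\mathbf 1\{2y>KM\}$ if $u\le M/2$, and at most $e^{-KM/2}$ otherwise. For large $K$, (10) therefore gives $\sum_y\nu(y)r_\lambda(y)\le1-cu$.

Fix all letters but one, and let $\nu'\propto\nu\Psi$ be the tilted law of that letter. If $\Psi$ is $\eta$-flat, then
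$$\nu^{1+\eta}\Big/\sum\nu^{1-\eta}\le\nu'\le\nu^{1-\eta}\Big/\sum\nu^{1+\eta}.\tag{17}$$
Thus $\nu'\to\nu$ in total variation as $\eta\to0$, uniformly in $\Psi$. For small $\eta_0$ we get $\nu'\ge\nu^{1+\delta}/2$ and, since $|\log r_\lambda|\le Cu$, also $\sum\nu'r_\lambda^\gamma\le1-cu$. Now $m(\lambda,y)-\lambda\le2u-d_m(y)$, so for small $c_1$
$$\sum_y\nu'(y)r_\lambda(y)^\gamma e^{c_1(m(\lambda,y)-\lambda)}\le e^{2c_1u}(1-cu-cc_1\epsilon_m)\le e^{-c'\epsilon_m}.$$
Sum successively over $y_1,\dots,y_k$. Averaging over a letter preserves flatness, and the inserted exponentials telescope to a bounded factor. This proves (15).

For (16), take $\eta=\eta_0/4$ and use $\mathbf 1\{G_k>D\}\le D^{-\eta}\sum_iL^{\eta(i-1)}\nu(y_i)^{-2\eta}$. Apply (15) and then the upper bound in (17) to each term.

The proof of (15) works with any $b\in(0,1)$ in place of $\beta$. Hence, in all regimes,
$$\sum_{|v|=k}\Lambda(v)^b\le C_bZ_b^k.\tag{18}$$

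**Step 4: first bounds for $\beta<1$; regimes 4 and 5.** Put $\varkappa=1/\beta-1/2$. As $(1+\delta)\beta\varkappa<1$, (2) gives $EG^\varkappa\le C$. So $\psi_0(\{G>D\},z)\le Cz^{1/\beta}D^{-\varkappa}$. With (12) this yields
$$\psi_0(\Omega,z)\le C\min\{z^{1/\beta},z^{1/(1+\beta/2)}\}.$$
A weighted geometric mean of these two bounds gives $\psi_0(\{G>D\},z)\le CzD^{-c}$.

Cover $\Omega$ by $\{G\le2D\}$, $\{G_k>D\}$ and $\{G(\omega^{(k)})>D\}$. By (12), (13), (15) and (16), we have $\psi_k(\Omega,z)\le4D+CzD^{-c}$. Hence, for some $c_0>0$,
$$\psi_k(\Omega,z)\le Cz^{1-c_0}\qquad(z\ge1).\tag{19}$$

Let $\varphi(z)=\min\{z^{1-\eta},z^{1+\eta}\}$, where $\eta\le\min\{\eta_0/3,c_0/11\}$ is so small that $\psi_0(\Omega,z)\le C\varphi(z)$. Note that
$$e^S\varphi(zRe^{-S})\le z(R^{1-\eta}+R^{1+\eta})e^{-\eta|S-\log z|}.$$
By (13) and (15),
$$\psi_k(\Omega,z)\le Cze^{-c\epsilon_mk}E_\nu e^{-\eta|S_k-\log z|}.\tag{20}$$
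Everything so far remains valid with $\epsilon=M+1$. That choice gives $\psi_k(\Omega,z)\le C\min\{1,z\}$. In regime 3, where $s<\beta$, (14) then yields $\mathcal N_g(t)\le Ct^{-s}$ without (A3). We return to the original $\epsilon$.

In regimes 4 and 5 we have $z_k=\Theta^sL^k$. The sequence $\Xi_j=S_j+j\ell$ has increments at least $\xi_0:=-\log\max\nu>0$. Thus $\sum_je^{-\eta|\Xi_j-x|}\le C$ for all $x$, and (20) gives
$$\Sigma\le C\Theta^se^{-c\epsilon_mk_1}\qquad\text{in regime 5.}\tag{21}$$

In regimes 3 and 4, use $e^{-\eta S_i}\mathbf 1_{\mathcal U_i}\le e^{\eta(2\underline S_i-S_i)}$ with (13), (15) and (9). This gives
$$\psi_i(\mathcal U_i\Omega,z)\le Cz^{1+\eta}(i+1)^{-3/2}e^{-c\epsilon_mi}.$$
For $z\ge1$, take the geometric mean with (19), with weights $5/6$ and $1/6$. For all $z$ we then have
$$\psi_i(\mathcal U_i\Omega,z)\le C\varphi(z)(i+1)^{-5/4}e^{-c\epsilon_mi}.$$
Splitting the walk at its minimum gives $\Omega=\bigcup_{i+j=k}\mathcal D_j\mathcal U_i\Omega$. So (13) and (15) imply
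$$\psi_k(\Omega,z)\le Cze^{-c\epsilon_mk}\sum_{i+j=k}(i+1)^{-5/4}E_\nu e^{\eta(\underline S_j-S_j)-\eta|S_j-\log z|}.\tag{22}$$

In regime 4, reverse the order of the letters in each expectation to obtain
$$\Sigma\le C\Theta^se^{-c\epsilon_mk_1}\sum_{i+j\ge k_1}(i+1)^{-5/4}E_\nu\exp\Big(-\eta\max_{l\le j}S_l-\eta|\Xi_j+i\ell-s\log\Theta|\Big).$$
For $j\ge k_1/2$, restrict the maximum to $l\le k_1/2$ and sum over $j$ first. By (9) these terms contribute at most $Ck_1^{-1/2}$. For $j<k_1/2$, sum over $i$ first. These terms contribute at most $Ck_1^{-5/4}\sum_{j<k_1}(j+1)^{-1/2}$. Therefore
$$\Sigma\le C\Theta^sk_1^{-1/2}e^{-c\epsilon_mk_1}\qquad\text{in regime 4.}\tag{23}$$

The next two steps show, for every fixed $\gamma<1$ close enough to $1$, that
$$\psi_k(\Omega,z)\le C(z\Delta)^\gamma\qquad(z\ge0,\ k\ge k_1/2),\tag{24}$$
where $\Delta=k_1^{-3/2}e^{-c\epsilon_mk_1}$ in regime 3 and $\Delta=k_1^{-1/2}e^{-c\epsilon_m\sqrt{k_1}}$ in regime 2.

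**Step 5: proof of (24) in regime 3.** By (22) and (9), for all $k$,
$$\psi_k(\Omega,z)\le Cz(k+1)^{-1}e^{-c\epsilon_mk}.\tag{25}$$
Let $k\ge k_1/2$, $l=\lfloor k/3\rfloor$ and $j\le l$. Since $t$ is small, $G\le G_l+1$.

Split $\mathcal U_{l-j}\Omega$ according to whether $G_l\le D$. On the first part use (12). On the second, remove the first $l$ letters by (13), and apply (25) and (16) with $\Psi=e^{\eta\underline S_{l-j}}$. For $D\ge1$ this gives
$$\psi_{k-j}(\mathcal U_{l-j}\Omega,z)\le C(D+D^{-c}z\Delta_j),\qquad\Delta_j:=(l-j+1)^{-1/2}k^{-1}e^{-c\epsilon_mk}.$$
Without splitting, (15) gives the bound $Cz\Delta_j$. Hence the left side is at most $C(z\Delta_j)^\gamma$ for all $\gamma<1$ near $1$.

Finally, $\Omega=\bigcup_{j\le l}\mathcal D_j\mathcal U_{l-j}\Omega$, and $S_j=2\underline S_j-S_j$ on $\mathcal D_j$. By (13), (15) and (9),
$$\psi_k(\Omega,z)\le C\sum_{j\le l}(z\Delta_j)^\gamma E_\nu[R^\gamma e^{(1-\gamma)S_j};\mathcal D_j]\le C\sum_{j\le l}\frac{(z\Delta_j)^\gamma}{(j+1)^{3/2}}\le C(z\Delta)^\gamma.$$

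**Step 6: proof of (24) in regime 2.** Here $\beta=1$, so (15) is unavailable. We replace $S$ by a sum adapted to the true process.

*The adapted sum.* For a small $u_1\in(0,M/2]$ put
$$\tilde p_\lambda=\vartheta p+(1-\vartheta)p_\lambda,\qquad\vartheta=\min\{1,u_1/u\}.$$
By (2), $\log(\tilde p_\lambda/p)$ is bounded and Lipschitz in $\lambda$, uniformly in $y$. With $\lambda=F_m(\omega^{(1)})$ define
$$X(\omega)=\log\big(L/\tilde p_\lambda(y_1)\big),\qquad T_j(\omega)=\sum_{0\le i<j}X(\omega^{(i)}).$$
Then $T_j$ varies by at most $C$ on $v\Omega$ when $|v|=j$. Conditionally on $\omega^{(1)}$,
$$X\ge-\ell,\qquad Ee^{|X|/2}\le C,\qquad EX\le-cu,\qquad P(X\le-c)\ge c.\tag{26}$$
The third bound holds because concavity and (10) give $EX\le H(p_\lambda)-H_1+\vartheta u^2/M$. For $u>u_1$, the fourth follows from the first and third. For $u\le u_1$, let $y_1$ be a mode of $p$.

We have $u+\sum_yp_\lambda(y)d_m(y)\ge c\epsilon_m$, since $p_\lambda\ge cp^{1+\delta}$ for $u\le M/2$. So for small $c_1$ the variable $X+c_1(m(\lambda,y_1)-\lambda)$ has conditional mean at most $-c\epsilon_m$. The added terms telescope, whence
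$$E[e^{\theta T_j}\mid\omega^{(j)}]\le C\exp(C\theta^2j-c\theta\epsilon_mj)\qquad(0\le\theta\le1/4).\tag{27}$$

*Good indices.* Let $\tau(y)$ be the least integer $\tau\ge0$ with $p(y)^{-2}\le D_0L^{-\tau/2}$. Choose $D_0$ so large that $\tau(0)=0$, $e^M\sum p\tau\le1/2$ and $\sum p_\lambda e^{\ell\tau/8}\le e^{\ell/16}$ for all $\lambda$. This is possible by (2) and dominated convergence.

Put $\Omega_0=\{\tau(y_i)<i\text{ for all }i\}$, and call $j\ge0$ *good* if $\omega^{(j)}\in\Omega_0$. Then $P(\Omega_0)\ge1/2$, and $G\le C$ on $\Omega_0$. If $j$ is good, the first $j$ letters determine which smaller indices are good.

The least good index $J$ is almost surely finite by ergodicity. The event $J=j$ forces $\sum_{i\le j}\tau(y_i)\ge j$, so
$$P(J=j\mid\omega^{(j)})\le e^{-\ell j/16}\,\mathbf 1_{\Omega_0}(\omega^{(j)}).\tag{28}$$
Define $W_k=\max\{-T_j:j\le k\text{ good}\}$, with $\max\emptyset=-\infty$.

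*Covering $\{W_k\ge x\}$.* Let $x\in\mathbb R$. Consider the pasts having a good index $j\le k$ whose prefix $v$ of length $j$ satisfies $\inf_{v\Omega}T_j\le-x$. This set contains $\{W_k\ge x\}$. Splitting by the least such $j$ writes it as a disjoint union of sets $v\Omega_0$.

Let $Q$ be the law of the past after $k$ steps from $00\cdots$, with letters drawn from $\tilde p_\lambda$ instead of $p_\lambda$. Under $Q$ each index is good with probability at least $1/2$. Thus $Q(v\Omega_0)\ge cL^{|v|}e^x$, and so $\sum_vL^{|v|}\le Ce^{-x}$. By (12) and (13),
$$\psi_k(\Omega,z)\le Ce^{-x}+zP(W_k<x).\tag{29}$$

*The remaining probability.* Fix a small $\eta>0$, and let $\theta=k^{-1/2}\le\eta/2$. The function
$$V(w)=e^{-\theta w_+}-(\theta/\eta)e^{-\eta w_+}$$
is nonincreasing and $C^1$, and $\frac12e^{-\theta w_+}\le V(w)\le e^{-\theta w_+}$. Its second derivative is $(\theta^2e^{-\theta w}-\theta\eta e^{-\eta w})\mathbf 1_{w>0}$. Taylor's formula and (26) give
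$$E[V(w-X)\mid\omega^{(1)}]\le(1+C\theta^2)V(w)-c\theta e^{-\eta w}\mathbf 1_{w\ge0}.$$
Here the linear term is nonpositive, and the last term comes from the event $-\ell\le X\le-c$.

Put $v_j=EV(W_j)$ and $b_j=E[e^{-\eta W_j};\Omega_0]$. Both sequences are nonincreasing, and $W_j\ge0$ on $\Omega_0$. The Lindley-type inequality $W_{j+1}(\omega)\ge W_j(\omega^{(1)})-X$ gives $v_{j+1}\le(1+C/k)v_j-c\theta b_j$. Summing over $k\le j<2k$ yields $b_{2k}\le Ck^{-1/2}v_k$.

By (28), there is a good index in $[k/2,k]$ except with probability $Ce^{-ck}$. The event that $j$ is the largest one depends only on $\omega^{(j)}$, and on it $V(W_k)\le e^{\theta T_j}$. So (27) gives $v_k\le Ce^{-c\epsilon_m\sqrt k}$.

On $\{J=j\}$ with $j\le k$ we have $W_{3k}\ge W_{2k}(\omega^{(j)})-T_j$. For small $\eta$, (27), (28) and the conditional Cauchy–Schwarz inequality give
$$P(W_{3k}<x)\le Ce^{-ck}+Ce^{\eta x}b_{2k}.$$
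Use this with $\lfloor k/3\rfloor$ in place of $k$ in (29), and optimize over $x$. With $\gamma=1/(1+\eta)$ we get $\psi_k(\Omega,z)\le C(z\Delta)^\gamma+Cze^{-ck}$. Also $\psi_k(\Omega,z)\le Ck$ by (12), because $G\le M/\epsilon\le Ck$. Since $\min\{k,ze^{-ck}\}\le C(z\Delta)^\gamma$, (24) follows.

**Step 7: lowering the exponent in (24).** Only this step uses (A3). It lets us choose $0<\gamma_0<\min\{1,s/(\beta-s)\}$ with $L\sum\nu^{\gamma_0}<1$. Put $\alpha=\alpha(\gamma)=(1+2\delta)/(1+\gamma)$. We take $\delta$ so small that $\alpha(\gamma_0)\gamma_0<s/\beta$ and, for all $\gamma\in[\gamma_0,1]$,
$$\alpha<1,\qquad\kappa:=L^{(1-\delta)(1-\alpha)+\alpha(1-\gamma)}\Big(\sum\nu^\gamma\Big)^\alpha<1.$$
This is possible by compactness, since $\kappa=(L\sum\nu^\gamma)^\alpha$ at $\delta=0$.

Suppose the inequality in (24) holds with some $\gamma\in[\gamma_0,1)$ for all $k\ge k_0$. We have $G\le C\max_iL^{(1-\delta)i}\hat d(y_i)$. Let $B_{i,y}$ be the set where this maximum exceeds $1$, is attained at $i$, and $y_i=y$. It is empty unless $i\le i_*:=C\log\log(1/t)$.

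Use (12) on the one hand, and (13), (18) and $\Lambda(vy)\le e^M\Lambda(v)p(y)$ on the other. For $k\ge k_0+i_*$,
$$\psi_k(B_{i,y},z)\le C\min\Big\{L^{(1-\delta)i}\nu(y)^{-1-\delta},\ (z\Delta)^\gamma\nu(y)^\gamma\Big(L^{1-\gamma}\sum\nu^\gamma\Big)^i\Big\}\le C(z\Delta)^{\alpha\gamma}\nu(y)^\delta\kappa^i.$$
The last bound comes from the geometric mean with weights $1-\alpha$ and $\alpha$. It is summable in $i$ and $y$, and the complement of all the $B_{i,y}$ costs at most $C$. So the inequality in (24) holds with exponent $\alpha\gamma$ when $z\Delta\ge1$. For $z\Delta<1$ this is immediate, and intermediate exponents follow by interpolation.

After boundedly many repetitions we reach $\gamma_0$, and then an exponent below $s/\beta$. Thus for $k\ge k_1$ the inequality in (24) holds with exponents on both sides of $s/\beta$. Summing two geometric series gives
$$\Sigma\le C\Theta^s\Delta^{s/\beta}\qquad\text{in regimes 2 and 3.}\tag{30}$$

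**Step 8: conclusion.** Since $\epsilon\le M+1$, (21) and (23) prove the first claim in regimes 4 and 5. Under the hypothesis of the second claim, (11) gives $\epsilon\le C(\epsilon_m+1/k_1)$. Hence
$$\epsilon^{2s}e^{-c\epsilon_mk_1}\le Ck_1^{-2s},\qquad\epsilon^{2/3}e^{-c\epsilon_m\sqrt{k_1}}\le Ck_1^{-1/3}.$$
Inserting these bounds into (21), (23) and (30) gives $\Sigma\le Ct^{-s}k_1^{-\chi}$ in each regime. Now (14) completes the proof. ∎

### Proof of Lemma 5.4

(i) Consider any finite sum $F=M-\sum_wb_we_w$ with $0\le b_{yw}\le Lb_w$ and $\sum_wb_w\le u_0$. The functions $e_w$ are monotone. For $\omega<\omega'$,
$$0\le F(y\omega)-F(y\omega')=\sum_wb_{yw}\big(e_w(\omega')-e_w(\omega)\big)\le L\big(F(\omega)-F(\omega')\big).$$
So $m(F(\omega),y):=F(y\omega)$ is well defined and $L$-Lipschitz on the finite range of $F$. Extend it linearly between these points and constantly outside them. Its oscillation is at most $u_0\le L_2$, so $m\in\mathcal G$ and $F=F_m$.

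By separation, the words $1w$ and $01w$, $w\in\mathcal W$, are distinct from each other and from all suffixes of members of $\mathcal W$. Hence $F^a$ has the above form, with $\sum b_w\le3\mathcal K(a)$. This remains true if each coefficient of $e_{01w}$ is moved anywhere within $[0,L^2a_w]$.

(ii) Define
$$f_j=\frac{L^2h_j}2\Bigg(\sum_{w\in\mathcal W_{3j-2}}\frac{a_we_{01w}}{a(\mathcal W_{3j-2})}-\sum_{w\in\mathcal W_{3j}}\frac{a_we_{01w}}{a(\mathcal W_{3j})}\Bigg).$$
These functions have disjoint supports $B_j\subset01\Omega$ and values in $[0,L^2h_j/2]$. The largest value is taken throughout $01\mathcal W_{3j-1}\Omega$. By decreasing $h_j$ we arrange that $\int f_j^2\,dP^a=c_1/n$ for a small constant $c_1$.

By the proof of (i), each $F_\theta=F^a+\sum_j\theta_jf_j$, $\theta\in\{0,1\}^N$, comes from some $m_\theta\in\mathcal G$. Let $E_\theta$ be the stationary expectation. For $0\le\phi\le1$ depending on the first $q$ letters,
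$$\tfrac12E_0\phi-n^{-2}\le E_\theta\phi\le2E_0\phi+n^{-2}.\tag{31}$$
To see this, start both chains from the same past $2q$ steps earlier and discard paths with a letter above $q$. By (4) and the Poisson tail, the error is $O(e^{-cq})$. On the remaining paths the likelihood ratio is $\exp(O(q^2n^{-c}))$, since all intensities are at least $M/2$.

Let $\theta,\theta'$ differ in one coordinate. Start both chains from a common past at time $-2q$; this changes the laws of the sample by $O(e^{-cq})$. By (10), (4) and (31), the divergence between the two chains up to time $n$ is at most $C(qn^{-2c}+c_1+1/n)$. For small $c_1$, Pinsker's inequality shows that the two sample laws are within $1/2$ in total variation.

Let $\tilde m$ be any estimator, clipped to $[0,M]$. For $\omega\in01\Omega$ the past $\omega^{(1)}$ begins with $1$, so $F_\theta(\omega^{(1)})=F^a(\omega^{(1)})$. Put $\tilde F(\omega)=\tilde m(F^a(\omega^{(1)}),y_1)$, which does not involve $\theta$. By (31),
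$$\mathcal L(\tilde m,m_\theta)\ge\frac12\sum_j\int_{B_j}(\tilde F-F^a-\theta_jf_j)^2\,dP^a-Cn^{-2}.$$
The two values of the $j$th integral, for $\theta_j=0$ and $\theta_j=1$, add up to at least $c_1/(2n)$. Averaging over $\theta$ as in Assouad's lemma (Tsybakov, 2009) gives a risk of at least $c_1N/(16n)-Cn^{-2}$. ∎

### Proof of Lemma 5.5

**Step 1: two families of words.** Suppose $H_\beta=\ell$, and let $k$ be large and even. In case (a), let $\mathcal E=\mathcal U_k$ and $\kappa=1/2$. In case (b), let $\mathcal E$ be the event in (8) and $\kappa=3/2$. We claim that there is a finite $\mathcal W\subset\mathcal E$ such that, with weights $\nu(w)$,
$$\nu(\mathcal W)\ge ck^{-\kappa},\qquad\mathcal K(\nu)\le Ck^{-\kappa}.\tag{32}$$

For $x\in\mathbb N$, let $\mathcal E_i(x)$ be the set of suffixes of length $k-i$ of words in $\mathcal E$ with $S_i\in[x,x+1)$. Then
$$\nu(\mathcal E_i(x))\le C(1+x)\times\begin{cases}(k-i+1)^{-1/2}&\text{in case (a), }i\le k,\\ k^{-3/2}\log(2+i)&\text{in case (b), }i\le3k/4.\end{cases}\tag{33}$$
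Case (a), and case (b) with $i>k/4$, follow directly from (7). In case (b) with $i\le k/4$, all suffixes of the last $\lfloor k/4\rfloor$ letters have $S\le C_0$. This has probability at most $Ck^{-1/2}$. Given those letters, the walk of the others stays above $-x-1$ and ends in a prescribed interval of bounded length. This has probability at most $C(1+x)/k$.

Put $x_i=\lceil3\log i\rceil$ for $i\ge i_0$, and $x_i=0$ otherwise. Delete the words with $S_i<x_i$ for some $i$ in the range of (33). By (7) the deleted mass is at most
$$C\sum_{i\ge i_0}\sum_{x<x_i}(1+x)i^{-3/2}\nu(\mathcal E_i(x)).$$
For a large fixed $i_0$ and large $k$, this is below $\nu(\mathcal E)/2$. Let $\mathcal W$ be a finite set carrying half of the remaining mass.

For the weights $\nu$ we have $\rho_{w'}=\nu(w')\max_ve^{-S(v)}$. The indices $i$ in the range of (33) therefore contribute at most
$$\sum_i\sum_{x\ge x_i}e^{-x}\nu(\mathcal E_i(x))\le Ck^{-\kappa}$$
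to $\mathcal K(\nu)$. In case (b), a suffix $w'$ of length $j<k/4$ satisfies $S_j-\underline S_j\le C_0$ and $\rho_{w'}\le k^{-3/2}\nu(w')e^{S(w')}$. By the last bound in (9), these suffixes contribute at most $Ck^{-3/2}\sum_j(j+1)^{-3/2}$. This proves (32).

**Step 2: regimes 1 and 2.** Use words of length $k=2\lceil(\log n)/\ell\rceil$. Suppose that $3\mathcal K(a)\le u_0$, and that $P^a(w\Omega)\ge ca_w$ on a subset of $\mathcal W$ of total weight $A\ge ck^{-1/2}$. Each weight is at most $L^k\mathcal K(a)\le1/n$. With $N=\lfloor An^{1/3}\rfloor$, the subset thus splits into $3N$ consecutive groups, each of weight at least $A/(4N)\asymp n^{-1/3}$. Since $P^a(01w\Omega)\ge cP^a(w\Omega)$, Lemma 5.4(ii) applies with $h_j=A/(4N)$. It remains to achieve $A\ge c$ in regime 1 and $A\ge ck^{-1/2}$ in regime 2.

*Regime 1.* The drift of $S$ is positive. Hence there are $\eta>0$ and $u_1\in(0,u_0]$ such that $\sum_yp_\lambda(y)e^{-\eta(S(y)-2u_1)}\le1-c$ whenever $u\le u_1$. Let $\mathcal W$ consist of the words with letters at most $k$ and $S_i\ge2u_1i-C_1$ for all $i$. For large $C_1$, a union bound gives $P^a(\mathcal W\Omega)\ge1/2$ on the compact convex set $\{a\ge0:3\mathcal K(a)\le u_1\}$.

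By (2), for $vw'\in\mathcal W$,
$$L^{-|v|}P^a(vw'\Omega)\le e^{C_1-u_1|v|}P^a(w'\Omega).$$
So for a small constant $c_1$, the map $a\mapsto(c_1P^a(w\Omega))_{w\in\mathcal W}$ sends this set into itself. It is continuous, since by (4) it is a uniform limit of probabilities computed from a fixed remote past. Brouwer's theorem gives a fixed point, which has $A\ge c_1/2$.

*Regime 2.* Take $\mathcal W$ from case (a), with $a_w=p(w)$. Discard the words with $\sum y_i>2Mk$ or $\max y_i>\sqrt k$; their mass is $o(k^{-1/2})$. Put $u_i=M-F^a(y_{i+1}\cdots y_k00\cdots)\le Ck^{-1/2}$. Replacing the zeros by another past changes $u_i$ by at most $Ck^{-1/2}L^{k-i}$. Hence (2) gives
$$\log\frac{P^a(w\Omega)}{p(w)}\ge U(w)-C,\qquad U=\sum_{i\le k}u_i(1-y_i/M).$$
Let $U_l$ be the part of $U$ with $2^l\le i<2^{l+1}$. Under $\nu=p$ its terms are orthogonal, and it is independent of the first $2^l-1$ letters. By Cauchy–Schwarz and (7),
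$$E_\nu[|U_l|;\mathcal W]\le\big(\nu(\mathcal U_{2^l-1})\,E_\nu U_l^2\ \nu(\mathcal U_k)\big)^{1/2}\le C2^{l/4}k^{-3/4}.$$
Summing over $l$ gives $E_\nu[|U|\mid\mathcal W]\le C$. So $P^a(w\Omega)\ge cp(w)$ on at least half of the weight of $\mathcal W$, as required.

**Step 3: regimes 3–5.** It suffices to find a separated set $\mathcal V$ of at least $cnr_n$ words such that
$$\sum_{\text{suffixes }w'}L^{|w'|}\le C,\qquad L^{|w|}\le n^{-c},\qquad p(w)L^{2|w|}\ge\frac{c\log^2n}n\qquad(w\in\mathcal V).\tag{34}$$
Indeed, give each of $w0,w1,w2$ the weight $h_w=L^{|w|}/\log n$, and use these singletons as the three groups belonging to $w$. Then $\mathcal K(a)\le C/\log n$. Both the length and the letter sum of $w$ are at most $C\log(1/p(w))\le C\log n$. So (2) gives $P^a(01w1\Omega)\ge cp(w)$, and Lemma 5.4(ii) applies with $N=\#\mathcal V$.

*Regime 3.* Let $\mathcal V$ be the family from case (b). Its words have $\nu(w)\asymp k^{-3/2}L^k$. Thus (32) gives $\#\mathcal V\ge cL^{-k}$ and the first condition in (34). By (1), $p(w)L^{2k}\asymp L^{k/s}k^{-3/(2\beta)}$. An even $k$ with $L^{-k}\asymp nr_n$ meets the other two conditions.

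*Regimes 4 and 5.* Here $\nu(w)=(p(w)L^{2|w|})^s$. The set $\mathcal D$ is closed under taking suffixes, and
$$\sum_{w\in\mathcal D}L^{|w|}=\sum_jE_\nu[e^{S_j};\mathcal D_j]<\infty.$$
This follows from (9) in regime 4. In regime 5 it follows from $E_\nu e^{\eta S_1}<1$ for small $\eta$.

Put $A=s\log(n/\log^2n)$. Let $\pi_A=A^{-1/2}$ in regime 4 and $\pi_A=1$ in regime 5. With $\xi_0=-\log\max\nu$, the sets
$$\mathcal V_i=\{w\in\mathcal D:A-(i+1)\xi_0<-\log\nu(w)\le A-i\xi_0\},\qquad i\ge0,$$
are finite and separated. In particular $\nu(\mathcal V_i)\le1$.

Grow a random word by prepending independent letters with law $\nu$. If $i\xi_0\le A/2$, every word in $\mathcal V_i$ has length at least $A/(3\ell)$. The growing word visits $\mathcal V_i$ at most once, so (7) gives $\nu(\mathcal V_i)\le C\pi_A$ for these $i$ in regime 4. In regime 5 this bound is trivial.

With probability at least $c\pi_A$ the growing word stays in $\mathcal D$ for $\lceil A/\xi_0\rceil$ steps, by (7) or by the negative drift. On this event the last word with $\nu(w)\ge e^{-A}$ lies in some $\mathcal V_i$, and the next letter has $\nu(y)<e^{-i\xi_0}$. Since $\sum\sqrt\nu<\infty$,
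$$c\pi_A\le C\sum_i\nu(\mathcal V_i)e^{-i\xi_0/2}.$$
Together with the upper bounds on $\nu(\mathcal V_i)$, this gives an index $i\le C$ with $\nu(\mathcal V_i)\ge c\pi_A$. That set has at least $c\pi_Ae^A\asymp nr_n$ elements. It satisfies (34), because $e^{-A}\le\nu(w)\le Ce^{-A}$ and $L^{|w|}\le\nu(w)$ on it. ∎
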